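# The VC-Dimension of Neural Nets with Arbitrarily Constrained Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known superlinear lower bounds for the VC-dimension of threshold nets rely on carefully chosen weights. We show that in wide nets it hardly matters which weight matrices are available, only how many. Consider a net with real inputs, one hidden layer of $k$ threshold gates with $n$ weights each, and an unrestricted threshold gate as output. Require its matrix of hidden weights to lie in an *arbitrary* nonempty set $\mathcal W$. If the entries come from a fixed finite set, $k\to\infty$ and $\log k=o(n)$, then the VC-dimension is $\log_2|\mathcal W|\pm o(nk)$, uniformly in $\mathcal W$. If $\mathcal W$ is any set of real matrices of positive measure and $n,k\to\infty$, then the VC-dimension is at least $(1-o(1))\,nk\log_2\min(n,k)$, and this is optimal. The first result extends to boolean inputs and to wide fully connected nets of subexponential size and any depth $d\ge2$, once a vanishing fraction of the weights has been fixed independently of $\mathcal W$.

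---

A class of $0$-$1$ valued functions *shatters* a set $S$ if its restrictions to $S$ include all $2^{|S|}$ labellings. Its *VC-dimension* is the largest size of a shattered set. All logarithms below have base 2, and $[m]=\{1,\dots,m\}$.

A net whose weight vector ranges over a finite set $\mathcal W$ has VC-dimension at most $\log|\mathcal W|$. The same counting underlies Occam's razor [BEHW]. It ignores everything about $\mathcal W$ except its size, so one might expect much better bounds for well-structured sets. Lower bounds for the VC-dimension limit such improvements, since they imply lower bounds for the number of examples in distribution-free learning [EHKV].

Threshold nets with $w$ unconstrained weights have VC-dimension $O(w\log w)$ [BH]. Maass [M] proved that this order is attained in depth 3 with boolean inputs. His weights have $O(\log w)$ bits, and he pointed out that a constant fraction of these bits are therefore "program-bits", which contribute to the VC-dimension. Sakurai reached the order $w\log w$ with one hidden layer and real inputs ([S 93], see also [AB]), and gave bounds with explicit constants for deeper nets [S 95]. For one hidden layer and boolean inputs this order follows from Johnston's recent theorem on exact hyperplane covers [J]. Lower bounds for binary weights appear in [JP] and [ME], and for piecewise linear gates in [BHLM].

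In all of these results the weights are selected by the proof. We ask how many program-bits remain when an adversary decides which weight matrices may be used. Reading off individual weights does not settle this question: a Hamming ball of radius $w/2$ contains at least half of $\{0,1\}^w$, but it shatters at most $w/2$ coordinates. We show that almost all of the $\log|\mathcal W|$ available bits are program-bits, *for every* $\mathcal W$, up to an additive loss that is a vanishing fraction of the total number of weight bits. We know of no earlier bound of this kind.

A *threshold gate* outputs 1 ("fires") if the weighted sum of its inputs plus its bias is at least 0, and outputs 0 otherwise. Biases count as weights. Let $\mathcal N_{n,k}$ be the net with $n-1$ real inputs, $k$ hidden threshold gates, and a threshold gate as output. Its hidden weights form a $k\times n$ matrix $W$ whose last column holds the biases. Accordingly we write inputs as vectors $x\in\mathbf R^n$ with $x_n=1$. For a set $\mathcal W$ of such matrices, $\mathrm{VC}(\mathcal W)$ is the VC-dimension of the functions computed with some $W\in\mathcal W$ and arbitrary output weights. The *majority* of $p$ gates is 1 if at least $\lceil p/2\rceil$ of them fire.

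**Theorem 1:** *For every $\varepsilon>0$ there is a $\gamma>0$ with the following property. Let $A$ be a set of $L\ge2$ real numbers, and let $L\le\gamma k$ and $L\log k\le\gamma n$. Then every nonempty $\mathcal W\subseteq A^{k\times n}$ satisfies*

$$\bigl|\,\mathrm{VC}(\mathcal W)-\log|\mathcal W|\,\bigr|\le\varepsilon\,nk\log L .$$

*For the lower bound a single output gate suffices, namely the majority of a set of hidden gates that depends on $\mathcal W$.*

Thus for fixed $A$, $k\to\infty$ and $\log k=o(n)$, counting gives the VC-dimension to leading order whenever $\log|\mathcal W|=\Omega(nk)$. For much smaller sets the error term dominates. Here are two examples, in which $H$ denotes entropy.

- If training may only rearrange a given stock of hidden weights with empirical distribution $p$, the VC-dimension is $(H(p)+o(1))\,nk$.
- If training may change at most a fraction $\rho\le1-1/L$ of the entries of a given matrix, it is $(H(\rho)+\rho\log(L-1)+o(1))\,nk$, whichever matrix is given.

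For real weights we find that superlinear VC-dimension occurs in every part of the space of hidden weights, however small.

**Theorem 2:** *Let $h=\min(n,k)$ be sufficiently large. The following bounds hold with absolute implied constants.*

*(a) Every $\mathcal W\subseteq\mathbf R^{k\times n}$ of positive Lebesgue measure satisfies $\mathrm{VC}(\mathcal W)\ge nk(\log h-O(\log\log h))$. This remains true if the output is fixed to be the majority of all hidden gates.*

*(b) Almost every matrix has a neighbourhood $\mathcal W$ with $\mathrm{VC}(\mathcal W)\le nk(\log h+O(\log\log h))$.*

Our third result concerns boolean inputs and arbitrary depth. A *fully connected layered net of depth $d$* has its inputs on level 0, one output gate on level $d$, and exactly the edges between consecutive levels.

**Theorem 3:** *For every $\varepsilon>0$ there is a $\gamma>0$ with the following property. Consider a fully connected layered threshold net of depth $d\ge2$ with $w$ weights and $N$ nodes, at least $n$ of them on each level below $d$. Let $A$ be a set of $L\ge2$ real numbers, and let $L\le\gamma n$ and $\log N\le\gamma n$.*

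*Then one can fix at most $\varepsilon w$ weights to values in $A\cup(-A)\cup\{0\}$ so that, for every nonempty set $\mathcal W$ of assignments of values from $A$ to the other weights, the VC-dimension on boolean inputs lies between $\log|\mathcal W|-\varepsilon w\log L$ and $\log|\mathcal W|$.*

In particular, if $A=-A$ and $0\in A$, the net with all weights in $A$ has VC-dimension at least $(1-2\varepsilon)w\log L$. So the constant fraction of program-bits in [M] can be taken arbitrarily close to 1, even for ternary weights.

Nor can training data use up this capacity much faster than one bit per example. Fix any $m$ inputs. For all but a fraction $2^{-t}$ of the assignments $W$ to the free weights, at least a fraction $2^{-m-t}$ of all assignments give the same outputs as $W$ on these inputs. By Theorem 3 those assignments still have VC-dimension at least $(1-2\varepsilon)w\log L-m-t$.

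We obtain the three lower bounds by embedding one reading mechanism into the respective nets. It is described in Theorem 4, which we prove first.

A *test* on a list $y\in\mathbf R^B$ is a triple $(\ell,Z,\theta)$ with $\ell\in\mathbf R$, $Z\subseteq[B]$ and $\theta\in[B]$. Its outcome is 1 if

$$|\{i:y_i>\ell\}|+|\{i\in Z:y_i=\ell\}|\ge\theta ,$$

and 0 otherwise. A *tile* is a $B\times r$ matrix over $A$. Let $\Sigma_j$ be the set of sums of $j$ elements of $A$, with repetitions allowed. A *query* to a tuple of tiles specifies one tile $Y$ of the tuple, a set $X\subseteq[r]$, and a test with $\ell\in\Sigma_{|X|}$. The test is applied to the list $y_i=\sum_{q\in X}Y_{iq}$.

Let $\delta$ be the least positive difference of two elements of the same $\Sigma_j$, $1\le j\le r$. Then the query has outcome 1 exactly if at least $\theta$ rows $i$ satisfy

$$\sum_{q\in X}Y_{iq}\ge\tau_i,\qquad\text{where }\tau_i=\ell\text{ for }i\in Z\text{ and }\tau_i=\ell+\delta\text{ for }i\notin Z. \tag{1}$$

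A set of tuples *shatters* a collection of tests or queries if it produces every combination of outcomes on them.

**Theorem 4:** *For every $\varepsilon>0$ there is a $K$ with the following property. For every set $A$ of $L\ge2$ reals there are $r\le K$ and a multiple $B\le KL$ of $r$ such that every nonempty set $\mathcal H$ of tuples of $B\times r$ tiles, with $P$ entries per tuple, shatters at least $\log|\mathcal H|-\varepsilon P\log L$ queries.*

**Proof of Theorem 4:** The idea is easiest to see when $y$ is a permutation of $[B]$. Exactly $B-\ell$ entries exceed $\ell$, so the test $(\ell,Z,B-\ell+1)$ tells whether the *position* of the value $\ell$ belongs to $Z$. Since $Z$ is arbitrary, we can read any boolean function of this position.

Storing information in permutations is the idea of [M], which builds on methods of Neciporuk and Lupanov. Reading multilevel cells with one threshold per cell is also the aim of random input-output codes (see [YM]). Our difficulty is that we cannot choose what is stored. Lemma 1 extracts freely variable bits from arbitrarily dependent positions. Lemma 2 makes arbitrary lists behave like permutations. Both lose $O(\log\log B)$ bits per entry, which is too much for small $A$. Lemma 3 therefore packs many entries into few sums.

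For $B\ge2$ put $\lambda=\lfloor\log B\rfloor+1$ and $\kappa(B)=3\log\lambda+7$. The first lemma is in the spirit of randomness extraction from block sources [NZ].

**Lemma 1:** *Let $\mathcal H\subseteq V_1\times\dots\times V_P$ be nonempty, with all $|V_j|\le B$. There are integers $t_j\ge0$ and maps $\varphi_j:V_j\to\{0,1\}^{t_j}$ such that $\varphi_1\times\dots\times\varphi_P$ maps $\mathcal H$ onto $\prod_j\{0,1\}^{t_j}$, and*

$$\sum_j t_j\ge\log|\mathcal H|-P(2\log\lambda+3).$$

*Proof.* We use induction on $P$. The case $P=0$ is trivial. The *fibre* of a prefix $p\in V_1\times\dots\times V_{P-1}$ is $\{v:(p,v)\in\mathcal H\}$. For some $u\in\{0,\dots,\lambda-1\}$, the fibres with size in $[2^u,2^{u+1})$ account for at least $|\mathcal H|/\lambda$ elements. At least $|\mathcal H|/(\lambda2^{u+1})$ prefixes have such a fibre.

Put $t=\max(0,\lfloor u-\log\lambda\rfloor)$ and choose $\varphi_P:V_P\to\{0,1\}^t$ uniformly at random. If $t=0$, it maps each of these fibres onto $\{0,1\}^t$. Otherwise it fails to do so for a given one with probability at most

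$$2^t\exp(-2^{u-t})\le2^{\lambda-1}e^{-\lambda}\le\tfrac12 .$$

Hence some $\varphi_P$ succeeds for a set $\mathcal H'$ of at least $|\mathcal H|/(\lambda2^{u+2})$ prefixes. We have $t+\log|\mathcal H'|\ge\log|\mathcal H|-2\log\lambda-3$. Set $t_P=t$ and apply the induction hypothesis to $\mathcal H'$. Any desired values of $\varphi_1,\dots,\varphi_{P-1}$ are attained by a prefix in $\mathcal H'$, and its fibre supplies any desired value of $\varphi_P$. ∎

**Lemma 2:** *Let $\mathcal H$ be a nonempty set of tuples of lists of length $B$, with $P$ entries per tuple. Assume that the entries of the $j$-th list always belong to a set $\Lambda_j$ of at most $B$ reals. Then $\mathcal H$ shatters at least $\log|\mathcal H|-P\kappa(B)$ tests on individual lists, where the tests on list $j$ have $\ell\in\Lambda_j$.*

*Proof.* We need families of perfect hash functions (see [FK]). For every $c\in[B]$ there is a family $\mathcal F_c$ of at most $(4\lambda)^c$ maps $[B]\to[c]$ such that each $c$-element subset of $[B]$ is mapped bijectively by some member. Indeed, a random map works for a given subset with probability $c!/c^c\ge e^{-c}$. So $4^c\lambda$ independent random maps miss some subset with probability at most $B^c\exp(-(4/e)^c\lambda)$. This is less than 1, because $(4/e)^c\ge c$ and $\lambda>\ln B$.

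Give each list a *type*. It consists of the multiplicities $c_\ell$ of all values $\ell\in\Lambda_j$ and, whenever $c_\ell>0$, a map $f_\ell\in\mathcal F_{c_\ell}$ that is bijective on the positions of $\ell$. There are at most $\binom{2B-1}{B}(4\lambda)^B\le(16\lambda)^B$ types for each list. Hence the types of all lists are constant on some $\mathcal H_0\subseteq\mathcal H$ with

$$\log|\mathcal H_0|\ge\log|\mathcal H|-P(\log\lambda+4).$$

A *slot* consists of a list index, a value $\ell$, and a number $v\in[c_\ell]$. There are $P$ slots. For each member of $\mathcal H_0$, exactly one position in $V=f_\ell^{-1}(v)$ carries the value $\ell$ in that list. Call this position the *content* of the slot. The contents of all slots determine the member of $\mathcal H_0$, so we may regard $\mathcal H_0$ as a subset of the product of the sets $V$ and apply Lemma 1.

Let $\varphi$ be the resulting map for one slot, and let $b$ index one of its output bits. Put

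$$Z=\{i\in V:\varphi(i)_b=1\},\qquad\theta=1+\sum_{\ell'>\ell}c_{\ell'}\in[B].$$

On $\mathcal H_0$ the outcome of $(\ell,Z,\theta)$ is bit $b$ of $\varphi$ applied to the content. By Lemma 1 these tests are shattered, and there are at least $\log|\mathcal H|-P(3\log\lambda+7)$ of them. ∎

The next lemma is the coin weighing argument of Erdős and Rényi [ER], for an arbitrary set of coin weights.

**Lemma 3:** *For $r\ge2$ there are $M\le17\,r\log L/\log r$ sets $X_1,\dots,X_M\subseteq[r]$ such that the $M$ sums $\sum_{q\in X_j}a_q$ determine the vector $a\in A^r$.*

*Proof.* Take $M=\lceil16\,r\log L/\log r\rceil$ independent uniformly random sets. Erdős [E] proved that at most $\binom{s}{\lfloor s/2\rfloor}$ subsets of $s$ nonzero reals have the same sum. So a vector with $s\ge1$ nonzero entries sums to 0 on a random set with probability at most $\min(1/2,s^{-1/2})$.

There are at most $L^{2r}$ nonzero differences of vectors in $A^r$, and at most $(rL^2)^{\sqrt r}$ of them have $s\le\sqrt r$. The expected number that sum to 0 on all $M$ sets is thus at most

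$$(rL^2)^{\sqrt r}\,2^{-M}+L^{2r}r^{-M/4}\le2^{-M/2}+L^{-2r}<1 .$$

Here we used $(\log r)(\log r+2)\le8\sqrt r$. ∎

To finish the proof of Theorem 4, choose an integer $L_0\ge2$ such that $\kappa(L)\le\varepsilon\log L$ for all $L>L_0$. For such $L$ we take $r=1$ and $B=L$, and Lemma 2 is the claim.

For $L\le L_0$ we take $B=r(r+1)^{L_0}$, with $r\ge2$ so large that $17\kappa(B)\le\varepsilon\log r$. This is possible because $\kappa(B)=O(\log\log r)$ for fixed $L_0$, and $r$ depends only on $\varepsilon$. Replace each tile by its $M$ lists of row sums over the sets from Lemma 3. This replacement is injective, and each list has its entries in a set $\Sigma_j$ of size at most $(r+1)^L\le B$. The lists have $PM/r$ entries altogether, so the loss in Lemma 2 is $\kappa(B)PM/r\le\varepsilon P\log L$. ∎

To pose queries in $\mathcal N_{n,k}$, we must isolate $B$ hidden gates and set the threshold $\theta$ through the input alone. The next lemma does this without prescribing any hidden weight.

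**Lemma 4:** *Let $\mathcal W$ be a bounded set of matrices that agree in column $n$ and in a set $C\subseteq[n-1]$ of columns. Let $U_1,\dots,U_k$ be the rows of their common submatrix in the columns $C$. Let $R\subseteq[k]$ have at least $2B+1$ elements, and assume that any $2B+1$ of the rows $U_i$, $i\in R$, are linearly independent. Take the majority of the gates in $R$ as output.*

*Then for all $I\subseteq R$ with $|I|=B$, $X\subseteq[n-1]\setminus C$, $\tau\in\mathbf R^I$ and $\theta\in[B]$ there is an input with the following property. For every $W\in\mathcal W$, the net outputs 1 exactly if at least $\theta$ rows $i\in I$ satisfy $\sum_{q\in X}W_{iq}\ge\tau_i$.*

*Proof.* Let $E=\{u\in\mathbf R^C:U_iu=0\text{ for all }i\in I\}$. On $E$ the linear forms $U_i$, $i\in R\setminus I$, are nonzero and pairwise non-proportional. Call $u\in E$ *regular* if none of them vanishes at $u$, and let $\pi(u)$ be the number that are positive.

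Any two regular points can be joined by a path in $E$ that crosses the kernels of these forms one at a time. Hence the values of $\pi$ at regular points form an interval of integers. Replacing $u$ by $-u$ shows that this interval is symmetric about $(|R|-B)/2$.

Choose $J\subseteq R\setminus I$ with $|J|=B$. By independence there is a $u_0$ at which exactly the forms indexed by $I\cup J$ vanish, among those indexed by $R$. There is also a $u_1\in E$ with $U_ju_1=1$ for all $j\in J$. For small $\beta>0$ the points $u_0\pm\beta u_1$ are regular, and their values of $\pi$ differ by $B$. So the interval contains every integer within distance $B/2$ of $(|R|-B)/2$. In particular some regular $u$ has $\pi(u)=\lceil|R|/2\rceil-\theta$.

Choose $v\in\mathbf R^C$ with $U_iv=-\tau_i-W_{in}$ for all $i\in I$. Let $x$ equal 1 on $X\cup\{n\}$, equal $v+Tu$ on $C$, and vanish elsewhere. A gate $i\in I$ receives $\sum_{q\in X}W_{iq}-\tau_i$. Since $\mathcal W$ is bounded, for large $T$ exactly $\pi(u)$ gates of $R\setminus I$ fire, for every $W\in\mathcal W$. The claim follows. ∎

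For the upper bounds we use a standard consequence of Sauer's lemma (see [AB]). On $m$ inputs, the number of output patterns of a threshold gate with $p$ weights is at most

$$\sum_{j\le p}\binom mj\le\bigl(e(1+m/p)\bigr)^p. \tag{2}$$

**Proof of Theorem 1:** The hypotheses force $n$ and $k$ to be large when $\gamma$ is small. If $m$ inputs are shattered, then (2), applied to the output gate, gives

$$m\le\log|\mathcal W|+(k+1)\log\bigl(e(1+m/(k+1))\bigr).$$

This implies $m=O(nk\log L)$, and then $m\le\log|\mathcal W|+O(k\log(n\log L))$. The upper bound follows.

It suffices to prove the lower bound with $5\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/5$. Take $K,r,B$ from Theorem 4 and put $s=2B+1\le3KL$. For small $\gamma$ we have $s\le\varepsilon k$. Choose $\eta\in(0,\varepsilon]$ with binary entropy $H(\eta)\le\varepsilon$.

We first look for a few columns that reveal the short linear relations among the rows. Call $C\subseteq[n-1]$ *good* for $W$ if, in every submatrix formed by $s$ rows of $W$, all but at most $\eta n$ of the first $n-1$ columns lie in the span of the columns indexed by $C$.

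Form $C$ by $m=\lceil\varepsilon n\rceil$ independent uniform draws from $[n-1]$, and fix $W$ and $s$ rows. As long as more than $\eta n$ columns lie outside the current span, the next draw raises its dimension with probability at least $\eta$. The dimension can rise at most $s$ times. So these rows violate goodness with probability at most

$$\Pr[\mathrm{Bin}(m,\eta)\le s]\le2^s(1-\eta/2)^m .$$

Thus $C$ fails to be good for $W$ with probability at most $(2k)^se^{-\eta m/2}$. This is at most $1/2$ for small $\gamma$, since $s\log(2k)\le6K\gamma n$. Fix a set $C$ that is good for at least half of $\mathcal W$.

Divide $[n-1]\setminus C$ into *groups* of $r$ columns, with fewer than $r$ left over. At most $m+r$ of the $n$ columns belong to no group. Hence there is a $\mathcal W'\subseteq\mathcal W$ with

$$|\mathcal W'|\ge\tfrac12|\mathcal W|\,L^{-k(m+r)}$$

whose members agree in these columns and all have $C$ as a good set. Define $U_1,\dots,U_k$ for $\mathcal W'$ as in Lemma 4. Let $R\subseteq[k]$ be maximal such that any $s$ or fewer of the rows $U_i$, $i\in R$, are linearly independent.

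The rows outside $R$ carry little information. For $i\notin R$, maximality lets us fix a representation of $U_i$ as a linear combination of at most $s-1$ rows $U_j$ with $j\in R$. By goodness, the rows of any $W\in\mathcal W'$ satisfy the same relation in all but at most $\eta n$ of the first $n-1$ columns. So once the rows in $R$ are given, there are at most $2^{H(\eta)n}L^{\eta n}\le L^{2\varepsilon n}$ possibilities for row $i$.

Divide $R$ into *blocks* of $B$ rows, with fewer than $B$ left over. Each block and each group cut a tile out of $W$. Let $\mathcal H$ be the set of tuples of tiles that arise from $\mathcal W'$. For small $\gamma$,

$$\log|\mathcal H|\ge\log|\mathcal W|-1-\bigl(k(m+r)+2\varepsilon nk+Bn\bigr)\log L\ge\log|\mathcal W|-4\varepsilon nk\log L .$$

If $|R|<s$, then $\log|\mathcal H|\le\varepsilon nk\log L$, so the desired lower bound is at most 0 and holds trivially. Otherwise Theorem 4 provides at least $\log|\mathcal W|-5\varepsilon nk\log L$ queries shattered by $\mathcal H$. By (1) and Lemma 4, each query corresponds to an input on which the net outputs its outcome for all $W\in\mathcal W'$. These inputs are shattered. ∎

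For fixed $A$ the condition $\log k=o(n)$ cannot be relaxed. Suppose that $k\ge L^{cn}$ with $0<c\le1$, and let $\mathcal W=A^{k\times n}$. The order of the hidden gates is irrelevant, so the matrices with sorted rows give the same functions. There are at most $(e(1+L^n/k))^k$ of them. The upper bound just proved then yields $\mathrm{VC}(\mathcal W)\le(1-c+o(1))\log|\mathcal W|$.

**Proof of Theorem 2:** For (a), put $B=\lfloor h/\log h\rfloor$, $C=[2B+1]$ and $R=[k]$. Divide the rows into blocks of $B$, with fewer than $B$ left over. Call an entry *free* if its row belongs to a block and its column is outside $C\cup\{n\}$. The number of free entries is

$$P\ge(k-B)(n-2B-2)=nk\,(1-O(1/\log h)).$$

The independence condition of Lemma 4 fails only on a null set. By Fubini's theorem we can fix the other entries so that this condition holds and the remaining section $F\subseteq\mathbf R^P$ of $\mathcal W$ has positive measure. By Lebesgue's density theorem, $F$ fills at least half of some cube $c+[0,\beta B)^P$ with $\beta>0$. Restrict $F$ to this cube and put

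$$y_{iq}=\lfloor(W_{iq}-c_{iq})/\beta\rfloor\in\{0,\dots,B-1\}.$$

At least $B^P/2$ arrays $y$ occur. Regard $y$ as a tuple of lists, one for each block and each column outside $C\cup\{n\}$. Lemma 2 gives at least

$$P(\log B-\kappa(B))-1=nk(\log h-O(\log\log h))$$

shattered tests. Lemma 4 realizes a test $(\ell,Z,\theta)$ on block $I$ and column $q$ if we take $X=\{q\}$, $\tau_i=c_{iq}+\beta\ell$ for the positions in $Z$, and $\tau_i=c_{iq}+\beta(\ell+1)$ for the others. This proves (a).

For (b), call a hidden gate *undecided* at $x$ if its output on $x$ is not the same for all $W\in\mathcal W$. We choose $\mathcal W$ so that at most $h$ gates are undecided at any input. For $k\le n$ this is automatic. For $k>n$, almost every matrix $W^0$ has the property that any $n$ of its rows are independent. By compactness there is then a $c>0$ such that, for every unit vector $x$, fewer than $n$ rows satisfy $|W^0_ix|\le c$. Let $\mathcal W$ consist of the matrices whose rows are at Euclidean distance less than $c$ from those of $W^0$.

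Suppose that $m$ inputs are shattered, and that gate $i$ is undecided at $m_i$ of them. Then $\sum_i m_i\le hm$. By (2),

$$2^m\le\bigl(e(1+m/(k+1))\bigr)^{k+1}\prod_{i=1}^k\bigl(e(1+m_i/n)\bigr)^n .$$

For $z=m/(nk)$, concavity of the logarithm gives

$$z\le\log(e(1+hz))+\tfrac2n\log(e(1+nz)).$$

If $z\ge1$, the right side is at most $\log h+2\log z+O(1)$. Hence $z\le\log h+O(\log\log h)$. ∎

**Proof of Theorem 3:** Only the lower bound needs proof. Take $K,r,B$ from Theorem 4, and put $a=\max_{\alpha\in A}|\alpha|$ and $\nu=\lceil\log N\rceil$.

On each level below $d$ we reserve three *registers*, numbered modulo 3, and $B+1$ *result nodes*. We divide the remaining nodes into blocks of $B$ *data nodes*, leaving fewer than $B$ unused. Each block is divided into groups of $r$ nodes. All blocks of the net get distinct names in $\{0,1\}^\nu$.

The weights on edges between data nodes stay free. They form one tile for each block and each group on the preceding level. We now fix all other weights. Those not mentioned, including biases, are 0.

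Every register node above level 0 copies its counterpart on the preceding level, with weight $a$ and bias $-a$. The data gates on level $t$ receive input from register $t$ (modulo 3) of level $t-1$. A register consists of the following nodes, listed with their weights to the data gates that it serves.

1. For each $\alpha\in A$, there are $r$ nodes with weight $-\alpha$ to all data gates.
2. For each $i\in[B]$, there are $2r$ nodes whose weights to the $i$-th gate of each block sum to $-\delta$. By the definition of $\delta$, these weights can be taken from $A\cup(-A)\cup\{0\}$.
3. For each $u\in[\nu]$ and $b\in\{0,1\}$, there are $2r+1$ nodes with weight $-a$ to the gates of all blocks whose name has $u$-th bit different from $b$.
4. There are $B+1$ nodes with weight $-a$ to all data gates.
5. There are $B+1$ *counters*, with weight 0 to all data gates.

We count the output gate as a result node. For $1\le t<d$, each result node on level $t+1$ has weight $a$ from every data gate on level $t$, and weight $-a$ from every counter of register $t$ on level $t$. If $t\ge2$, it also has weight $a$ from every result node on level $t$.

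Each level below $d$ has $O(K^2(L+\nu))=O(K^2\gamma n)$ nodes that are not data nodes. The biases and the output weights make up a fraction $O(1/n)$ of all weights. So for small $\gamma$ we have fixed at most $\varepsilon w$ weights, and none of them depends on $\mathcal W$.

We use two kinds of register settings. In the setting *off*, exactly the nodes in items 4 and 5 are 1. If at most $B$ data nodes on level $t-1$ are 1, this setting keeps all data gates on level $t$ silent.

The setting $(I,\ell,Z,\theta)$ is defined for a block $I$, a sum $\ell$ of at most $r$ elements of $A$, a set $Z\subseteq[B]$, and $1\le\theta\le B+1$. It turns on the nodes of item 1 for the summands of $\ell$, those of item 2 for all $i\notin Z$, those of item 3 for the bits of the name of $I$, and $\theta$ counters. Suppose that at most $r$ data nodes on level $t-1$ are 1. Then a data gate on level $t$ outside $I$ receives at most $ra+ra-(2r+1)a<0$. If $I$ lies on level $t$, its $i$-th gate fires exactly if its weighted input from data nodes is at least the number $\tau_i$ in (1).

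Consider a query to the tile between a block $I$ on level $j$ and a group in a block $J$ on level $j-1$. Let its test be $(\ell,Z,\theta)$, and view its set $X$ as a set of positions in $J$. We choose the following boolean input.

- Register $j-1$ is set to $(J,0,X,B+1)$, where 0 is the empty sum.
- Register $j$ is set to $(I,\ell,Z,\theta)$.
- Register $j+1$ is off.
- The data inputs are 0, except that those in $X$ are 1 if $j=1$.

Induction over the levels shows that the data nodes below level $j-1$ are 0, and that on level $j-1$ exactly those in $X$ are 1. On level $j$ exactly the gates of $I$ that satisfy (1) fire. The data gates on level $j+1$ are silent because their register is off. Those on each later level are silent because their register is off or names a block on another level.

The result nodes on levels $2,\dots,j$ therefore output 0, since each of them sees more active counters than active data gates. Those on level $j+1$ output 1 exactly if at least $\theta$ gates of $I$ fire, which is the outcome of the query. Each later result node sees $B+1$ copies of this outcome, no active data gate, and between 1 and $B+1$ active counters. Hence it repeats the outcome.

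Thus every query is realized by one boolean input, simultaneously for all assignments from $A$ to the free weights. Theorem 4 with $\mathcal H=\mathcal W$ now gives at least $\log|\mathcal W|-\varepsilon w\log L$ shattered inputs. ∎

**References**

[AB] M. Anthony, P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999

[BHLM] P. L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks", *J. Machine Learning Research*, vol. 20(63), 2019, 1–17

[BH] E. B. Baum, D. Haussler, "What size net gives valid generalization?", *Neural Computation*, vol. 1, 1989, 151–160

[BEHW] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth, "Occam's razor", *Information Processing Letters*, vol. 24, 1987, 377–380

[EHKV] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant, "A general lower bound on the number of examples needed for learning", *Information and Computation*, vol. 82, 1989, 247–261

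[E] P. Erdős, "On a lemma of Littlewood and Offord", *Bull. Amer. Math. Soc.*, vol. 51, 1945, 898–902

[ER] P. Erdős, A. Rényi, "On two problems of information theory", *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1963, 229–243

[FK] M. L. Fredman, J. Komlós, "On the size of separating systems and families of perfect hash functions", *SIAM J. Algebraic and Discrete Methods*, vol. 5, 1984, 61–68

[JP] C. Ji, D. Psaltis, "The VC-dimension versus the statistical capacity of multilayer networks", *Advances in Neural Information Processing Systems 4*, 1991, 928–935

[J] T. Johnston, "Exact hyperplane covers using $O(2^n/n^2)$ hyperplanes", arXiv:2612.40891, 2026

[M] W. Maass, "Neural nets with superlinear VC-dimension", *Neural Computation*, vol. 6, 1994, 877–884

[ME] S. Mertens, A. Engel, "On the VC-dimension of neural networks with binary weights", arXiv:cond-mat/9608156, 1996

[NZ] N. Nisan, D. Zuckerman, "Randomness is linear in space", *J. Comp. Syst. Sci.*, vol. 52, 1996, 43–52

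[S 93] A. Sakurai, "Tighter bounds of the VC-dimension of three-layer networks", *Proc. of the World Congress on Neural Networks*, vol. 3, 1993, 540–543

[S 95] A. Sakurai, "On the VC-dimension of depth four threshold circuits and the complexity of Boolean-valued functions", *Theoretical Computer Science*, vol. 137, 1995, 109–127

[YM] E. Yaakobi, R. Motwani, "Construction of random input-output codes with moderate block lengths", *IEEE Trans. on Communications*, vol. 64, 2016, 1819–1828
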